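\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Limits of Simultaneous Inference\\ for High-Dimensional Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many means can be estimated simultaneously from one network, and how precisely. The observations are functions of independent node shocks, whose influence in $L^q$, $q>2$, decays with graph distance faster than neighborhoods grow. For every such network and every dimension $p$, the minimax half-width of a simultaneous confidence band is of order $\sqrt{\log p/n_*}$, with both quantities capped at one. Here $n_*$ is the smallest number of nodes left after removing graph balls of total cost of order $\log p$. Under exponential decay, the cost of a ball is proportional to one plus its radius. The largest feasible $\log p$ is then of order $n$ on a ring, $n^{1/d}$ on a $d$-dimensional lattice, and $\log n$ on a small-world network. The lower bound holds even for binary outcomes. It is attained by a new estimator that trims graph balls and is computed by linear programming. The sample mean and its usual robust versions do not attain it. We also construct feasible bands with the optimal Gaussian constant and, over a smaller but still exponential range of dimensions, bands with asymptotically exact coverage.
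\end{abstract}

\section{Introduction}

Studies of peer effects, spillovers, and production networks often report many estimates from a single network. Examples are effects for many subgroups, or an effect curve evaluated on a fine grid. Such estimates call for simultaneous confidence bands. With $n$ independent observations of bounded variance, $p$ means can be covered by a band of half-width of order $\sqrt{\log p/n}$, and this remains true until $\log p$ is of order $n$. The question is what replaces these two facts on a network.

\citet{SZ2026} give sufficient conditions. They prove a Gaussian approximation for the sample mean when functional dependence decays exponentially, neighborhoods grow polynomially, and the network splits into balanced clusters with small boundaries. With $q>4$ moments, their conditions require $p\ll n^{q/2-1}$. With a sub-Weibull condition on the dependence measure, they allow $\log p$ to be a power of $n$, below $n^{1/10}$ on a ring and below $n^{1/15}$ on a planar geometric graph. These results leave open which restrictions come from the network, which from the estimator, and which from the proof.

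Our main contribution is to find the restriction that comes from the network. Give each graph ball a cost, equal to the logarithm of the factor by which dependence decays over its radius. Let $n_*(x)$ be the smallest number of nodes left after removing balls of total cost at most $x$. Put $t=\log(p/\alpha)$, where $1-\alpha$ is the confidence level. Theorem \ref{th:minimax} shows that the minimax half-width $w_n$, at unit scale, satisfies
\[
c\min\Big\{1,\sqrt{t/n_*(ct)}\Big\}\le\min\{1,w_n\}\le C\min\Big\{1,\sqrt{t/n_*(Ct)}\Big\}.
\]
This holds for all $n$ and $p$, with $q>2$ moments, on each network whose neighborhoods grow more slowly than dependence decays. There are no logarithmic losses and no cluster partition is assumed. The effective sample size of a network therefore depends on the number of parameters. Under exponential decay and volume growth of degree $d$, the independent-data rate persists until $\log p$ is of order $n^{1/d}$. On a network of logarithmic diameter, no estimator is uniformly consistent once $p$ exceeds a fixed power of $n$.

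The reason is that weak dependence permits a shock to change a whole ball, provided that this happens rarely. Among many coordinates, some will suffer such an event. The affected observations need not be outliers, so trimming extreme values does not help. Theorem \ref{th:blind} shows that the network has to enter the point estimator. We therefore propose a mean that trims balls.

Our second contribution is feasible inference with this estimator when $q>4$. A ball-trimmed network HAC estimator yields bands with the optimal Gaussian constant. Under exponential decay and polynomial growth, they are valid whenever $\log p=o(n^{1/d})$, a range that cannot be enlarged on lattices. We also prove a Gaussian approximation and exact asymptotic coverage for $\log p\le n^\kappa$, $\kappa<1/\max\{7,d+2\}$. This uses only the finite-moment assumptions of \citet{SZ2026}, without their partition. In both of their examples, it exceeds the range that they obtain for the sample mean under sub-Weibull conditions.

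The paper is related to three strands of work. The first concerns network dependence. \citet{KMS2021} develop limit theorems and HAC estimation, and \citet{JWWX2025} prove concentration inequalities for sums under conditions on moments of all orders. \citet{KS2023} and \citet{Leung2023} give necessary conditions for variance estimation and for cluster-robust inference in fixed dimension. To our knowledge, the minimax width of simultaneous bands on a general network has not been characterized before.

The second strand is high-dimensional Gaussian approximation \citep{CCK2013,CCK2017}. For time series under the dependence measure of \citet{Wu2005}, see \citet{ZW2017} and the sharp bounds of \citet{JPW2026}. The latter allow $\log p=o(n^{1/3})$, but use dependence coefficients whose moment order grows like $\log(np)$.

The third strand is robust mean estimation. For independent data, see \citet{Catoni2012}, \citet{DLLO2016}, and \citet{LM2021}, and the Gaussian approximations of \citet{Resende2024} and \citet{KP2025}. For time series, see \citet{Zhang2021}, \citet{XGLK2026}, and \citet{LT2026}. On a line, the volume of a ball is proportional to its radius, so the geometric effect studied here does not arise under exponential decay. Our estimator is in the spirit of the resilience criterion of \citet{SCV2018}. The classical tools used in the proofs are credited in Appendix \ref{app:main}.

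\medskip\noindent{\bf Organization:}
Section \ref{sec:setup} describes the model. Section \ref{sec:minimax} gives the estimator and the minimax results. Section \ref{sec:inference} constructs feasible bands, and Section \ref{sec:summary} concludes. All proofs are in the appendix.

\medskip\noindent{\bf Notation:}
We write $\|X\|_q=(\E|X|^q)^{1/q}$, and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. The indicator of a set $S$ is $\one_S$ and its size is $|S|$. Positive constants $c,C$ may change from line to line. A positive number divided by zero is $\infty$. Throughout, $\alpha\in(0,1/4]$ and $t=\log(p/\alpha)$.

\section{Network Dependence Framework}\label{sec:setup}

\subsection{Network Topology}

Let $\mathcal G_n$ be a known undirected graph on $V_n=\{1,\dots,n\}$. Its graph distance $d_n$ is infinite between components. Put $\mathcal N_n(i,r)=\{u:d_n(i,u)\le r\}$ and $N_n(r)=\max_i|\mathcal N_n(i,r)|$.

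A \emph{decay profile} is a nondecreasing, unbounded function $h:\{0,1,\dots\}\to\{1,2,\dots\}$ with $h(0)=1$ and $h(r+s)\le h(r)+h(s)$. We set $h(\infty)=\infty$. For an integer $k\ge1$, the ball of \emph{level} $k$ around $z$ is
\[
B(z,k)=\{i\in V_n:h(d_n(z,i))\le k\}.
\]
Define the \emph{cost} of a set $S\subseteq V_n$ and the \emph{residual size} of the network by
\[
\cost(S)=\min\Big\{\sum_lk_l:S\subseteq\bigcup_lB(z_l,k_l)\Big\},
\qquad
n_*(x)=\min_{\cost(S)\le x}|V_n\setminus S|.
\]
The cost is a discrete Hausdorff content. The function $n_*$ decreases from $n$ to $0$.

\subsection{Functional Dependence}

We use the model of \citet{SZ2026}. The shocks $\varepsilon=(\varepsilon_u)_{u\in V_n}$ are independent, unobserved, and take values in arbitrary spaces. The data are
\[
X_i=H_i(\varepsilon)\in\mathbb R^p,\qquad \E X_i=\mu\quad\text{for all }i\in V_n,
\]
where the maps $H_i$ are unknown. Let $X_i^{*(u)}$ be the value of $X_i$ after $\varepsilon_u$ is redrawn independently, and put
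\[
\delta_{n,s}=\max_{j\le p}\ \max_{d_n(i,u)=s}\|X_{ij}-X_{ij}^{*(u)}\|_q .
\]

\begin{assumption}[Decay]\label{ass:decay}
For some $q>2$ and $\Lambda>0$, $\delta_{n,s}\le\Lambda e^{-h(s)}$ for all $s\le\infty$.
\end{assumption}

\begin{assumption}[Growth Slower than Decay]\label{ass:growth}
For some $K\ge1$ and $\eta\in(0,1)$, $N_n(s)\le Ke^{(1-\eta)h(s)}$ for all $s$.
\end{assumption}

Exponential decay at rate $\rho\in(0,1)$ corresponds to $h(s)=1+\lceil s\log(1/\rho)\rceil$. Assumption \ref{ass:growth} then covers polynomial growth, and also growth of order $\beta^s$ with $\beta\rho<1$. Polynomial decay of order $a$ corresponds to $h(s)=1+\lceil a\log(1+s)\rceil$, and permits growth of any degree $d<a$.

\begin{remark}
The sub-Weibull condition of \citet{SZ2026} asks that $\delta_{n,s}\le Cq^\nu\rho^s$ for all $q\ge4$. For a zero--one outcome, $\|X_{ij}-X_{ij}^{*(u)}\|_q^q$ is the probability that redrawing the shock changes the outcome. Optimizing over $q$ forces this probability to decay doubly exponentially in distance. A fixed $q$ is therefore the relevant case for discrete outcomes, as well as for heavy tails.
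\end{remark}

\section{Minimax Width of Simultaneous Bands}\label{sec:minimax}

Let $\mathcal P$ be the class of all laws of $(X_i)_{i\in V_n}$ that satisfy Assumption \ref{ass:decay} on $\mathcal G_n$, for given $p,q,h,\Lambda$. The minimax half-width is
\[
w_n=\inf\Big\{w:\text{some estimator has }\inf_{\PP\in\mathcal P}\PP(|\hat\mu-\mu|_\infty\le w)\ge1-\alpha\Big\}.
\]

\subsection{The Ball-Trimmed Mean}

Given a budget $T$, the set of fractional trimmings is the polytope
\[
\Phi_T=\Big\{\phi=\sum_{z\in V_n}\sum_{1\le k\le T}x_{zk}\one_{B(z,k)}:\ x_{zk}\ge0,\ \sum_{z,k}kx_{zk}\le T,\ \max_i\phi_i\le1\Big\}.
\]
Define the \emph{length} of a nonempty set $A\subseteq V_n$, and the largest mass that can be trimmed from it, by
\begin{equation}\label{eq:length}
\ell(A)=\min_{z,k}\frac{k|A|}{|A\cap B(z,k)|},
\qquad
v(A)=\max_{\phi\in\Phi_T}\sum_{i\in A}\phi_i\le\frac{T|A|}{\ell(A)}.
\end{equation}
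Note that $\ell(A)\le|A|$. If $\ell(A)\ge4T$, define for $y\in\mathbb R^{V_n}$
\[
\mathsf R_y(\phi,\phi')=\frac{\sum_{i\in A}(1-\phi_i)(1-\phi'_i)y_i}{\sum_{i\in A}(1-\phi_i)(1-\phi'_i)},
\qquad
\mathsf M(y)=\min_{\phi\in\Phi_T}\max_{\phi'\in\Phi_T}\mathsf R_y(\phi,\phi').
\]
The denominator is at least $|A|-2v(A)\ge|A|/2$. One player removes balls to lower the average, and the other removes balls to raise it. Since $\mathsf R_y$ is symmetric,
\begin{equation}\label{eq:sandwich}
\min_{\phi\in\Phi_T}\mathsf R_y(\phi^*,\phi)\le\mathsf M(y)\le\max_{\phi\in\Phi_T}\mathsf R_y(\phi^*,\phi)
\qquad\text{for every }\phi^*\in\Phi_T.
\end{equation}
Thus it is enough that a good trimming $\phi^*$ exists. We never need to identify it.

The set $A$ is chosen from the network alone. For each $M=1,\dots,n$, add nodes one at a time to obtain an inclusion-maximal set $A_M$ subject to
\[
|A_M\cap B(z,k)|\le Mk\qquad\text{for all }z,k.
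\]
Let $A$ be a largest set among the $A_M$ with $\ell(A_M)\ge4T$. In particular, $A=V_n$ if $\ell(V_n)\ge4T$. The \emph{ball-trimmed mean} is
\begin{equation}\label{eq:est}
\hat\mu_j=\mathsf M\big((X_{ij})_{i\in V_n}\big),\qquad j=1,\dots,p,\qquad T=72\,t/\eta .
\end{equation}
It uses $h$ and $\eta$, but not $\Lambda$, $K$, or $q$. It is location and scale equivariant.

The estimator is computable in polynomial time. Indeed, $\mathsf M(y)\le\theta$ holds if and only if
\[
\min_{\phi\in\Phi_T}\max_{\phi'\in\Phi_T}\sum_{i\in A}(1-\phi_i)(1-\phi'_i)(y_i-\theta)\le0 .
\]
Dualizing the inner maximum gives a linear program with $O(nT)$ variables, and bisection in $\theta$ gives $\mathsf M(y)$ to any accuracy.

\subsection{Minimax Results}

\begin{theorem}[Minimax Width]\label{th:minimax}
Suppose that Assumption \ref{ass:growth} holds. There are constants $c=c(q)$ and $C=C(q,\eta,K)$ such that, for all $n$, $p$, and $\alpha\le1/4$,
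\[
c\min\bigg\{1,\sqrt{\frac{t}{n_*(ct)}}\bigg\}
\le\min\Big\{1,\frac{w_n}{\Lambda}\Big\}\le
C\min\bigg\{1,\sqrt{\frac{t}{n_*(Ct)}}\bigg\}.
\]
If $n_*(12T)\ge12T$, the ball-trimmed mean \eqref{eq:est} is well defined and
\[
\inf_{\PP\in\mathcal P}\PP\Big(|\hat\mu-\mu|_\infty\le C\Lambda\sqrt{t/n_*(12T)}\Big)\ge1-\alpha .
\]
The lower bound does not need Assumption \ref{ass:growth}. It holds already over laws with two-valued outcomes and independent coordinates.
\end{theorem}

A connected network is covered by one ball of level $h(\operatorname{diam}\mathcal G_n)$. Hence uniform consistency is impossible once $\log p$ exceeds a constant multiple of this number. The case $p=1$ is also informative, as it describes the confidence levels at which a single mean has a sub-Gaussian estimator. In the following examples, decay is exponential and $\Lambda=1$.

\begin{example}[Polynomial Growth]\label{ex:poly}
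Suppose that $N_n(s)\le C_V(1+s)^d$ with $d\ge1$. A set of cost $x$ has at most $Cx^d$ nodes. Therefore
\[
w_n\asymp\sqrt{t/n}\qquad\text{for }t\le cn^{1/d}.
\]
If the diameter is $O(n^{1/d})$, then $w_n\ge c$ for $t\ge Cn^{1/d}$. This locates the threshold for the $d$-dimensional torus, and in particular for the ring. It also covers planar geometric graphs with quadratic growth and diameter $O(\sqrt n)$. For later use, $|B(z,k)|\le\min\{n,Ck^d\}\le Ckn^{1-1/d}$ gives $\ell(V_n)\ge cn^{1/d}$.
\end{example}

\begin{example}[Small World]\label{ex:small}
Suppose that degrees are at most $D\ge3$, that $(D-1)\rho<1$, and that the diameter is $O(\log n)$. Random regular graphs are typical examples. Then $n_*(c\log n)\ge n/2$ and $n_*(C\log n)=0$. For fixed $\alpha$, we get $w_n\asymp\sqrt{t/n}$ if $p\le n^c$, and $w_n\ge c$ if $p\ge n^C$.
\end{example}

\begin{example}[Core and Periphery]
Attach a path of $m\le n$ nodes to a network as in Example \ref{ex:small}, keeping the degree bound. For $C\log n\le t\le cm$, the whole core can be removed, but most of the path cannot. Hence $w_n\asymp\sqrt{t/m}$. In this range, the observations in the core do not improve the rate.
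\end{example}

\subsection{Estimators That Ignore the Network}

Call an estimator \emph{network-blind} if its $j$-th coordinate is a symmetric function of $X_{1j},\dots,X_{nj}$ for each $j$. The sample mean, trimmed and winsorized means, and the estimators of Huber and Catoni are network-blind.

\begin{theorem}[Network-Blind Estimators]\label{th:blind}
Let $p\ge(n+1)^2$. For every network-blind estimator $\tilde\mu$, there is a law in $\mathcal P$ with two-valued outcomes under which
\[
\PP\bigg(|\tilde\mu-\mu|_\infty\ge\frac{\Lambda}{4e}\cdot\frac{n-n_*((\log p)/(2q))}{n}\bigg)\ge\frac12 .
\]
\end{theorem}

\noindent{\bf Example \ref{ex:poly}} (Polynomial Growth){\bf, Revisited.}
On the $d$-dimensional torus, this lower bound has order $\min\{1,(\log p)^d/n\}$. If $d\ge2$ and $n^{1/(2d-1)}\ll\log p\ll n^{1/d}$, every network-blind estimator thus has worst-case error of larger order than $\sqrt{\log p/n}$. The ball-trimmed mean attains this rate.

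\section{Inference}\label{sec:inference}

The band in Theorem \ref{th:minimax} has a worst-case width. We now estimate the width from the data. Write
\[
\Sigma_n=(\sigma_{jl})=\Var\Big(n^{-1/2}\sum_iX_i\Big),\qquad D_0=\operatorname{diag}(\Sigma_n)^{1/2},\qquad \ell_n=\ell(V_n).
\]
In this section $\alpha$ is fixed and $\ell_n\ge4T$, so that $A=V_n$.

\subsection{Ball-Trimmed Network HAC Estimator}

For an integer bandwidth $b$, replace the outer average in the network HAC estimator of \citet{KMS2021} by $\mathsf M$. This gives $\widehat\Sigma_n=(\hat\sigma_{jl})$, where
\[
\hat\sigma_{jl}=\mathsf M\bigg(\Big((X_{ij}-\hat\mu_j)\sum_{i'\in\mathcal N_n(i,b)}(X_{i'l}-\hat\mu_l)\Big)_{i\in V_n}\bigg).
\]
Let $\Psi_n(r)=\max_i\sum_{u:d_n(i,u)\ge r}\delta_{n,d_n(i,u)}$. Grouping the nodes by level shows that $\Psi_n(r)\le C\Lambda e^{-\eta h(\lceil r\rceil)}$ under Assumptions \ref{ass:decay} and \ref{ass:growth}.

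\begin{theorem}[Covariance Estimation]\label{th:hac}
Suppose that Assumptions \ref{ass:decay} and \ref{ass:growth} hold with $q>4$, and that $\ell_n\ge4T$. With probability at least $1-16p^2e^{-3t}$,
\[
|\widehat\Sigma_n-\Sigma_n|_\infty\le C\Lambda^2\bigg\{e^{2h(b)}\sqrt{\frac tn}+\frac{v(V_n)}n\bigg\}+2\Psi_n(0)\Psi_n(b/2).
\]
The constant depends only on $q,\eta,K$, and is at most polynomial in $K$.
\end{theorem}

\subsection{Simultaneous Inference}

\begin{theorem}[Bands with the Gaussian Constant]\label{th:sharp}
Suppose that Assumptions \ref{ass:decay} and \ref{ass:growth} hold with $q>4$, $h$, $\Lambda$, $K$, and $\eta$ fixed, and that $\min_j\sigma_{jj}\ge c>0$. Let $p\to\infty$ with $\log p=o(\ell_n)$. Let $b\to\infty$ so slowly that $e^{4h(b)}\log p=o(n)$. Then $\max_j|\hat\sigma_{jj}/\sigma_{jj}-1|\to0$ in probability, and for every $\zeta>0$,
\[
\PP\Big(|\hat\mu_j-\mu_j|\le(1+\zeta)\sqrt{2\hat\sigma_{jj}\log p/n}\ \text{ for all }j\le p\Big)\to1 .
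\]
\end{theorem}

The constant $\sqrt2$ is that of the optimal fixed-width band for independent Gaussian data with independent coordinates. In Example \ref{ex:poly}, the theorem applies whenever $\log p=o(n^{1/d})$.

This band is conservative when the coordinates are strongly correlated. To account for correlation, let $\widetilde\Sigma_n$ be a positive semidefinite matrix nearest to $\widehat\Sigma_n$ in $|\cdot|_\infty$. Put $\widetilde D_0=\operatorname{diag}(\widetilde\Sigma_n)^{1/2}$. Let $\widetilde\chi_{1-\alpha}$ be the $(1-\alpha)$-quantile of $|\widetilde D_0^{-1}Z^*|_\infty$, where $Z^*\sim N(0,\widetilde\Sigma_n)$ given the data.

\begin{theorem}[Gaussian Approximation and Exact Coverage]\label{th:ga}
Suppose that $\delta_{n,s}\le\Lambda\rho^s$, $N_n(s)\le C_V(1+s)^d$, and $\min_j\sigma_{jj}\ge c>0$, with fixed constants $q>4$, $\rho<1$, and $d\ge1$. Let $p\to\infty$ with
\[
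\log p\le n^\kappa\qquad\text{for some }\kappa<1/\max\{7,d+2\}.
\]
Compute the estimators with $b=\lceil\log^2n\rceil$, $h(s)=1+\lceil s/b\rceil$, and $\eta=1/2$. Then, for $Z\sim N(0,\Sigma_n)$,
\[
\sup_{x\ge0}\Big|\PP\big(\sqrt n|D_0^{-1}(\hat\mu-\mu)|_\infty\le x\big)-\PP\big(|D_0^{-1}Z|_\infty\le x\big)\Big|\to0,
\]
and $\PP\big(\sqrt n|\widetilde D_0^{-1}(\hat\mu-\mu)|_\infty\le\widetilde\chi_{1-\alpha}\big)\to1-\alpha$.
\end{theorem}

The tuning in Theorem \ref{th:ga} depends only on $n$, $p$, and $\alpha$.

\section{Summary and Discussions}\label{sec:summary}

Under finite-moment functional dependence, the sample size available for $p$ simultaneous statements is the number of nodes that survive the removal of balls of total cost of order $\log p$. The ball-trimmed mean attains the resulting rate on every network whose growth is slower than the decay of dependence.

The results have three limitations. The thresholds for $\log p$ are determined only up to constant factors, and the numerical constant in $T$ was chosen to simplify the proofs. We do not claim that the exponent in Theorem \ref{th:ga} is optimal. Finally, the lower bounds are worst-case statements over $\mathcal P$. A structural model that excludes rare changes of whole neighborhoods may support more parameters. Theorem \ref{th:minimax} shows that some additional restriction is then necessary.

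\begin{thebibliography}{99}\small
\bibitem[Catoni(2012)]{Catoni2012} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48.
\bibitem[Charikar and Panigrahy(2004)]{CP2004} Charikar, M. and Panigrahy, R. (2004). Clustering to minimize the sum of cluster diameters. \emph{J. Comput. System Sci.}, 68.
\bibitem[Chernozhukov et~al.(2013)]{CCK2013} Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41.
\bibitem[Chernozhukov et~al.(2017)]{CCK2017} Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45.
\bibitem[Devroye et~al.(2016)]{DLLO2016} Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44.
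\bibitem[Finner(1992)]{Finner1992} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20.
\bibitem[Janson and Ruci\'nski(2004)]{JR2004} Janson, S. and Ruci\'nski, A. (2004). The deletion method for upper tail estimates. \emph{Combinatorica}, 24.
\bibitem[Jiang et~al.(2025)]{JWWX2025} Jiang, W., Wang, Y., Wu, Z., and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.
\bibitem[Jirak et~al.(2026)]{JPW2026} Jirak, M., Peer, D., and Wu, W.~B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.
\bibitem[Kock and Preinerstorfer(2025)]{KP2025} Kock, A.~B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.
\bibitem[Kojevnikov et~al.(2021)]{KMS2021} Kojevnikov, D., Marmer, V., and Song, K. (2021). Limit theorems for network dependent random variables. \emph{J. Econometrics}, 222.
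\bibitem[Kojevnikov and Song(2023)]{KS2023} Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{J. Econometrics}, 237.
\bibitem[Leung(2023)]{Leung2023} Leung, M.~P. (2023). Network cluster-robust inference. \emph{Econometrica}, 91.
\bibitem[Lovas and Tukora(2026)]{LT2026} Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
\bibitem[Lugosi and Mendelson(2021)]{LM2021} Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49.
\bibitem[Mattila(1995)]{Mattila1995} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\bibitem[Pisier(1981)]{Pisier1981} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
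\bibitem[Resende(2024)]{Resende2024} Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. Preprint.
\bibitem[Sandier(1998)]{Sandier1998} Sandier, E. (1998). Lower bounds for the energy of unit vector fields and applications. \emph{J. Funct. Anal.}, 152.
\bibitem[Sasaki and Zheng(2026)]{SZ2026} Sasaki, Y. and Zheng, B. (2026). Inference for high-dimensional network data. arXiv:2608.26522.
\bibitem[Steinhardt et~al.(2018)]{SCV2018} Steinhardt, J., Charikar, M., and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Proc. ITCS}.
\bibitem[Wu(2005)]{Wu2005} Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102.
\bibitem[Xu et~al.(2026)]{XGLK2026} Xu, H., Guerrier, S., Li, R., and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
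\bibitem[Zhang(2021)]{Zhang2021} Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. \emph{Statist. Sinica}, 31.
\bibitem[Zhang and Wu(2017)]{ZW2017} Zhang, D. and Wu, W.~B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.}, 45.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for the Main Theorems in Section \ref{sec:minimax}}\label{app:main}

We split each observation into local increments and truncate them. The truncated parts have small fluctuations, uniformly over trimmings. The remaining parts are small outside a random set of cost $O(t)$, which one trimming can remove. Inequality \eqref{eq:sandwich} then controls the estimator.

Several tools are classical. Lemma \ref{lem:geometry}(i) is the ball-merging argument, as in \citet{Sandier1998}. Part (ii) is a discrete Frostman lemma \citep{Mattila1995}, proved by a covering argument like that of \citet{CP2004}. Step 1 in the proof of Lemma \ref{lem:linear} is a multiscale form of the deletion method of R\"odl and Ruci\'nski; see \citet{JR2004}. Step 3 uses Maurey's sampling argument \citep{Pisier1981}. The three lemmas are proved in Appendix \ref{app:lemmas}.

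\subsection{Merging and Thinning}

\begin{lemma}\label{lem:geometry}
(i) A set of cost at most $x$ is contained in a union of pairwise disjoint balls whose levels sum to at most $x$.

(ii) If $n_*(12T)\ge12T$, some $A_M$ satisfies $\ell(A_M)\ge4T$ and $|A_M|\ge n_*(12T)/6$.
\end{lemma}

Call $S$ \emph{admissible} if it is a union of disjoint balls whose levels sum to at most $T$. In that case $\one_S\in\Phi_T$.

\subsection{Localization and Truncation}

In this subsection and the next, Assumption \ref{ass:growth} holds. The scalar field $(Y_i)$ is centered and satisfies Assumption \ref{ass:decay} with $\Lambda=1$. Lowering $q$ if necessary, we take $2<q\le2/(1-\eta)$. Fix $T\ge1$ and a set $A$ with $\ell(A)\ge4T$. Put
\[
m=|A|,\qquad\tau=(m/T)^{1/q},\qquad\gamma=\eta/4,\qquad J_k=Ke^{(1-\eta)k},\qquad g_k=J_ke^{\gamma k}/\gamma .
\]
Then $m\ge4T$, $|B(i,k)|\le J_k$, and $\sum_{k\ge1}J_k/g_k\le1$. Constants $C$ depend only on $q,\eta,K$, and are at most polynomial in $K$. They do not depend on $h$.

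Let $\mathcal F_{ik}=\sigma(\varepsilon_u:u\in B(i,k))$, with $B(i,0)=\emptyset$. For $k\ge1$ define
\begin{align*}
\Delta_{ik}&=\E[Y_i\mid\mathcal F_{ik}]-\E[Y_i\mid\mathcal F_{i,k-1}],\\
W_{ik}&=|\Delta_{ik}|\,\one\{|\Delta_{ik}|>\tau/g_k\},\\
U_{ik}&=\Delta_{ik}\one\{|\Delta_{ik}|\le\tau/g_k\}-\E\big[\Delta_{ik}\one\{|\Delta_{ik}|\le\tau/g_k\}\big].
\end{align*}
Put $U_i=\sum_kU_{ik}$ and $\bar U=m^{-1}\sum_{i\in A}U_i$. Note that $|U_i|\le2\tau$.

Call a finite array $Q=(Q_{ik})_{i\in A,\,k\ge1}$ \emph{local} if each $Q_{ik}$ is centered and $\mathcal F_{ik}$-measurable. Write $Q_i=\sum_kQ_{ik}$ and $s(Q)^2=\max_i\sum_kg_k\E Q_{ik}^2$.

\begin{lemma}\label{lem:local}
(i) The sum $Y_i=\sum_k\Delta_{ik}$ has finitely many nonzero terms, and
\[
\|\Delta_{ik}\|_q\le C_qJ_k^{1/2}e^{-k},\qquad g_k\|\Delta_{ik}\|_q^2\le Ce^{-\eta k},\qquad\E W_{ik}\le C\tau^{1-q}e^{-3\gamma k}.
\]
In particular, $\|Y_i\|_q\le C$ and $s(U)\le C$.

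(ii) Every local array satisfies $\Var(\sum_{i\in A}Q_i)\le m\,s(Q)^2$. If also $|Q_{ik}|\le2\tau/g_k$, then for all real $a_i$ and all $x>0$,
\begin{gather}
\log\E\exp\Big(\sum_{i\in A}a_iQ_i\Big)\le\frac{s(Q)^2}2\sum_{i\in A}a_i^2e^{2\tau|a_i|},\label{eq:mgf}\\
\PP\Big(\Big|\sum_{i\in A}Q_i\Big|>5s(Q)\sqrt{mx}+\tau x\Big)\le2e^{-x}.\label{eq:bernstein}
\end{gather}
\end{lemma}

\subsection{Linear Approximation}

Put $\epsilon=1/4-1/(2q)$, $k_0=\epsilon\log(m/T)$, and $v=v(A)$. Let $\bar N$ be the largest size of a ball of level at most $k_0$, with $\bar N=1$ if $k_0<1$. Then $\bar N\le K(m/T)^\epsilon$. Together with \eqref{eq:length}, this gives
\begin{equation}\label{eq:rem}
\mathcal R:=\frac{\sqrt{vT}+\tau T\bar N}{m}\le\sqrt{\frac Tm}\,\bigg\{\sqrt{\frac T{\ell(A)}}+K\Big(\frac Tm\Big)^\epsilon\bigg\}.
\end{equation}

\begin{lemma}\label{lem:linear}
With probability at least $1-4e^{-\eta T/24}$, both of the following hold.

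(i) $|\bar U|\le C\sqrt{T/m}$.

(ii) There is a set $S_0$ of cost at most $T/3$ such that $|\mathsf R_Y(\one_S,\phi)-\bar U|\le C\mathcal R$ for all admissible $S\supseteq S_0$ and all $\phi\in\Phi_T$.
\end{lemma}

An admissible $S\supseteq S_0$ exists by Lemma \ref{lem:geometry}(i). On the event of Lemma \ref{lem:linear}, \eqref{eq:sandwich} and \eqref{eq:rem} therefore give
\begin{equation}\label{eq:linear}
|\mathsf M(Y)-\bar U|\le C\mathcal R
\qquad\text{and}\qquad
|\mathsf M(Y)|\le C\sqrt{T/m}.
\end{equation}

\subsection{Proofs of Theorems \ref{th:minimax} and \ref{th:blind}}

By scaling, take $\Lambda=1$.

\begin{proof}[Proof of Theorem \ref{th:minimax}]
\emph{Upper bound.} If $n_*(12T)<12T$, the upper bound exceeds one for large $C$, and there is nothing to prove. Otherwise, Lemma \ref{lem:geometry}(ii) gives $|A|\ge n_*(12T)/6$. Apply \eqref{eq:linear} to $Y_i=X_{ij}-\mu_j$ for each $j$. The total failure probability is at most $4pe^{-3t}\le\alpha$.

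\emph{A family of two-valued laws.} Let $S$ be a union of disjoint balls $B(z_l,k_l)$. Put $\pi_l=e^{-qk_l}$, $\pi=\prod_l\pi_l$, and $a=1/(2e)$. The shock at node $i$ contains a uniform variable $\omega_i$ on $[-1,1]$. The shock at $z_l$ also contains an independent Bernoulli variable $\xi_l$ with mean $\pi_l$. For $\theta\in[0,1/2]$ and $y\in\{0,1\}$, let $P_{\theta,y}$ be the law of the scalar field
\[
X_i=a\operatorname{sign}(m_i-\omega_i),\qquad
m_i=\begin{cases}
\theta,&i\notin S,\\
y,&i\in B(z_l,k_l),\ \xi_l=1,\\
(\theta-y\pi_l)/(1-\pi_l),&i\in B(z_l,k_l),\ \xi_l=0.
\end{cases}
\]
Since $|m_i|\le1$, every $X_i$ has mean $a\theta$. Redrawing the shock at $i$ changes $X_i$ by at most $2a=e^{-h(0)}$. Redrawing the shock at $z_l$ changes any other $X_i$ in that ball by at most $2a(2\pi_l)^{1/q}\le e^{-k_l}$ in $L^q$. No other shock has an effect. Hence Assumption \ref{ass:decay} holds. It also holds for $p$ independent coordinates of this form.

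\emph{Lower bound.} By Lemma \ref{lem:geometry}(i), choose the balls so that $\sum_lk_l\le t/(14q)$ and $|V_n\setminus S|=m:=n_*(t/(14q))$. Put $\theta=\min\{1/2,\sqrt{t/(28m)}\}$.

Under $P_{0,0}$, the signs are independent and fair. Under $P_{\theta,0}$, all the $\xi_l$ equal one with probability $\pi$. Given this event, the signs are independent, fair on $S$, and have mean $\theta$ off $S$. Therefore
\[
L:=\sum_x\frac{P_{0,0}(x)^2}{P_{\theta,0}(x)}\le\frac1\pi(1-\theta^2)^{-m}\le e^{t/14+2m\theta^2}\le e^{t/7}.
\]
Let $\PP_0$ give all $p$ coordinates the law $P_{\theta,0}$, independently. Let $\PP_j$ change the law of coordinate $j$ to $P_{0,0}$, and put $\mathbb Q=p^{-1}\sum_j\PP_j$. Independence gives $\E_0(d\mathbb Q/d\PP_0)^2=1+(L-1)/p$.

Suppose that an estimator $\tilde\mu$ has half-width $w<a\theta/2$. The event $\{\max_j|\tilde\mu_j-a\theta|>w\}$ then has probability at most $\alpha$ under $\PP_0$, and at least $1-\alpha$ under $\mathbb Q$. By the Cauchy--Schwarz inequality,
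\[
\frac9{16}\le(1-\alpha)^2\le\alpha\Big(1+\frac Lp\Big)\le\frac14+e^{-6t/7}\le\frac14+4^{-6/7}<\frac9{16}.
\]
This contradiction shows that $w_n\ge a\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:blind}]
Choose disjoint balls with $\sum_lk_l\le(\log p)/(2q)$ and $|S|=n-n_*((\log p)/(2q))$. Then $\pi\ge p^{-1/2}$. On $\{-a,a\}^n$, a symmetric function depends only on the number of positive entries. Put $r=|S|+\lceil(n-|S|)/2\rceil$.

A binomial variable with at most $n$ trials takes its mode with probability at least $1/(n+1)$. Under $P_{0,1}$, which has mean zero, there are thus exactly $r$ positive entries with probability at least $\pi/(n+1)$. The same bound holds for independent entries that are positive with probability $r/n$. This second law also satisfies Assumption \ref{ass:decay}, and its mean is at least $a|S|/n$.

For each $j$, the value of $\tilde\mu_j$ at count $r$ is at distance at least $a|S|/(2n)$ from one of the two means. Give coordinate $j$ the corresponding law, independently over $j$. The probability that no coordinate has count $r$ is at most $\exp\{-p\pi/(n+1)\}\le e^{-1}$.
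\end{proof}

\section{Proofs of the Lemmas Introduced in Appendix \ref{app:main}}\label{app:lemmas}

We use repeatedly that $h\circ d_n$ is symmetric and satisfies the triangle inequality.

\subsection{Proof of Lemma \ref{lem:geometry}}

(i) Let $r_k=\max\{s:h(s)\le k\}$. Then $B(z,k)=\mathcal N_n(z,r_k)$, and subadditivity gives $r_k+r_{k'}\le r_{k+k'}$. Suppose that $B(z,k)$ meets $B(z',k')$. Then $d_n(z,z')\le r_k+r_{k'}$, so a shortest path between the centers contains a node $z''$ with $d_n(z'',z)\le r_{k'}$ and $d_n(z'',z')\le r_k$. Both balls lie in $B(z'',k+k')$. Replace them by this ball, and repeat until the balls are disjoint.

(ii) Take $M=\lfloor n_*(12T)/(12T)\rfloor\ge1$. Call a ball tight if $|A_M\cap B(z,k)|=Mk$. By maximality, every node outside $A_M$ lies in a tight ball. Go through the tight balls in decreasing order of level, and keep each one that is disjoint from those already kept. The kept balls $B(z_l,k_l)$ satisfy $\sum_lk_l\le|A_M|/M$. Each tight ball meets a kept ball of at least its own level, and so lies in some $B(z_l,3k_l)$. Hence
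\[
\cost(V_n\setminus A_M)\le3|A_M|/M.
\]
If $|A_M|<4MT$, this cost is below $12T$. Then $|A_M|\ge n_*(12T)\ge12MT$, a contradiction. Thus $|A_M|\ge4MT\ge n_*(12T)/6$ and $\ell(A_M)\ge|A_M|/M\ge4T$. \qed

\subsection{Proof of Lemma \ref{lem:local}}

(i) For large $k$, $B(i,k)$ is the component of $i$, and $Y_i$ depends only on shocks in that component. This proves the first claim. Now reveal the shocks of $B(i,k)\setminus B(i,k-1)$ one at a time. This writes $\Delta_{ik}$ as a sum of at most $J_k$ martingale differences. The difference at $u$ is a conditional expectation of $Y_i-Y_i^{*(u)}$, so its $L^q$ norm is at most $e^{-k}$. Burkholder's inequality gives the first bound, and the second follows by substitution.

For the third bound, use $\E W_{ik}\le\|\Delta_{ik}\|_q^q(g_k/\tau)^{q-1}$. Since $J_ke^{-k}=Ke^{-\eta k}$ and $(1-\eta)(q/2-1)\le\eta$,
\[
\E W_{ik}\le C\tau^{1-q}(J_ke^{-k})^qJ_k^{q/2-1}e^{(q-1)\gamma k}\le C\tau^{1-q}e^{-(q-1)(\eta-\gamma)k}\le C\tau^{1-q}e^{-3\gamma k}.
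\]

(ii) We use the inequality of \citet{Finner1992}. Let each $f_\iota\ge0$ depend only on the shocks in a set $B_\iota$. If exponents $g_\iota\ge1$ satisfy $\sum_{\iota:u\in B_\iota}1/g_\iota\le1$ for every $u$, then $\E\prod_\iota f_\iota\le\prod_\iota\|f_\iota\|_{g_\iota}$.

A node belongs to $B(i,k)$ for at most $J_k$ centers $i$. The inequality thus applies to the functions $e^{a_iQ_{ik}}$ with exponents $g_k$, and gives
\[
\log\E\exp\Big(\sum_ia_iQ_i\Big)\le\sum_{i,k}\frac1{g_k}\log\E e^{g_ka_iQ_{ik}}\le\frac12\sum_{i,k}g_ka_i^2e^{2\tau|a_i|}\,\E Q_{ik}^2 .
\]
The last step uses $e^y\le1+y+y^2e^{|y|}/2$. This proves \eqref{eq:mgf}. Markov's inequality with $a_i=\pm\min\{\sqrt{x/m}/s(Q),1/\tau\}$ gives \eqref{eq:bernstein}.

The proof of \eqref{eq:mgf} is valid for any value of $\tau$. Letting a common value of the $a_i$ tend to zero gives the variance bound for all bounded local arrays. The general case follows by approximation in $L^2$. \qed

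\subsection{Proof of Lemma \ref{lem:linear}}

Since $\tau T\le\sqrt{mT}$, \eqref{eq:bernstein} gives (i) with probability at least $1-2e^{-T}$. We prove (ii) in four steps.

\paragraph{Step 1. Removing the Large Increments.}
By Lemma \ref{lem:local}(i), $\sum_{i\in A}\E W_{ik}\le\bar w_k:=Cm\tau^{1-q}e^{-3\gamma k}$. Put $L_k=(2/\gamma)e^{2\gamma k}$. Start with $S_0=\emptyset$ and repeat the following operation while possible. Take the largest level $k$ such that
\[
\sum_{i\in A\setminus S_0}W_{ik}>L_k\bar w_k .
\]
Draw $i\in A\setminus S_0$ with probability proportional to $W_{ik}$, and add $B(i,2k)$ to $S_0$.

The procedure stops because each operation removes a node. Let $(i_l,k_l)$ be the successive choices. The sums above only decrease, so the levels $k_l$ are nonincreasing. For $l<l'$ we have $i_{l'}\notin B(i_l,2k_l)$ and $k_{l'}\le k_l$. Hence the balls $B(i_l,k_l)$ are disjoint.

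Fix a sequence $(i_l,k_l)_{l\le r}$ whose balls are disjoint. Given the shocks, the procedure produces it with probability at most $\prod_lW_{i_lk_l}/(L_{k_l}\bar w_{k_l})$. The factors are independent. Taking expectations and summing over the centers, the sequence of levels $(k_l)_{l\le r}$ has probability at most $\prod_lL_{k_l}^{-1}$. Since $\sum_ke^{\gamma k}/L_k\le1/2$,
\[
\PP\Big(\sum_lk_l>T/6\Big)\le e^{-\gamma T/6}\sum_{r\ge1}\Big(\sum_k\frac{e^{\gamma k}}{L_k}\Big)^r\le e^{-\eta T/24}.
\]
Outside this event, $\cost(S_0)\le T/3$. Moreover, $|Y_i-U_i|\le\sum_k(W_{ik}+\E W_{ik})$. When the procedure stops, we therefore have
\begin{equation}\label{eq:large}
\sum_{i\in A\setminus S_0}|Y_i-U_i|\le\sum_k(L_k+1)\bar w_k\le Cm\tau^{1-q}=C\tau T .
\end{equation}
The existence of such a set $S_0$ is an event determined by the shocks alone.

\paragraph{Step 2. A Union Bound over Families of Large Balls.}
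Let $\mathcal L$ be the set of pairs $(z,k)$ with $k_0<k\le T$ and $B(z,k)\cap A\ne\emptyset$. At each level $k$, it has at most $mJ_k$ elements. For $\nu:\mathcal L\to\{0,1,\dots\}$, write
\[
|\nu|=\sum_{\mathcal L}k\,\nu(z,k),\qquad f_\nu=\sum_{\mathcal L}\nu(z,k)\one_{B(z,k)} .
\]
Put $C_1=1/\epsilon+1+\log(3K)$. Since $e^{-k/\epsilon}\le T/m$ for $k>k_0$, we have $\sum_{\mathcal L}e^{-C_1k}\le T\sum_k3^{-k}=T/2$. Hence
\[
\sum_\nu e^{-C_1|\nu|}=\prod_{\mathcal L}(1-e^{-C_1k})^{-1}\le e^T .
\]
For a pair $(\nu,\nu')$, let $a_i=1$ if $f_\nu(i)>0$, and $a_i=f_{\nu'}(i)$ otherwise. Put $\lambda=\min\{\sqrt{T/v},1/\tau\}$. Apply \eqref{eq:mgf} and Markov's inequality, and sum over all pairs. With probability at least $1-2e^{-2T}\ge1-e^{-T}$, every pair satisfies
\begin{equation}\label{eq:union}
\lambda\Big|\sum_{i\in A}a_iU_i\Big|\le C\lambda^2\sum_{i\in A}a_i^2e^{2a_i}+C_1(|\nu|+|\nu'|)+4T .
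\end{equation}

\paragraph{Step 3. Fractional Trimmings.}
Fix shocks for which \eqref{eq:union} holds. Let $S$ be admissible and let $\phi=\sum x_{zk}\one_{B(z,k)}\in\Phi_T$. Let $S^{\mathcal L}$ and $\phi^{\mathcal L}$ be their parts formed by balls in $\mathcal L$. Take $\nu$ to list the balls of $S^{\mathcal L}$. Draw the $\nu'(z,k)$ as independent Poisson variables with means $x_{zk}$, and write $\E'$ for expectation over this draw.

Each $f_{\nu'}(i)$ is Poisson with mean $\phi_i^{\mathcal L}\le1$. Therefore $|\nu|+\E'|\nu'|\le2T$ and
\[
\E'a_i=1-(1-\one_{S^{\mathcal L}}(i))(1-\phi_i^{\mathcal L}),
\qquad
\E'a_i^2e^{2a_i}\le C(\one_S(i)+\phi_i).
\]
Averaging \eqref{eq:union} and using Jensen's inequality gives
\[
\Big|\sum_{i\in A}(\E'a_i)U_i\Big|\le C(\lambda v+T/\lambda)\le C(\sqrt{vT}+\tau T).
\]
On $A$, the functions $\one_S-\one_{S^{\mathcal L}}$ and $\phi-\phi^{\mathcal L}$ involve only balls of level at most $k_0$. Each thus has total mass at most $T\bar N$ on $A$. Since $|U_i|\le2\tau$, we conclude that
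\begin{equation}\label{eq:small}
\Big|\sum_{i\in A\setminus S}(1-\phi_i)U_i-\sum_{i\in A}U_i\Big|\le C(\sqrt{vT}+\tau T\bar N)=Cm\mathcal R .
\end{equation}

\paragraph{Step 4. Conclusion.}
Let $S\supseteq S_0$ be admissible. By \eqref{eq:large} and \eqref{eq:small}, the numerator of $\mathsf R_Y(\one_S,\phi)$ is within $Cm\mathcal R$ of $m\bar U$. Its denominator lies between $m-2v\ge m/2$ and $m$. Hence
\[
|\mathsf R_Y(\one_S,\phi)-\bar U|\le C\mathcal R+4v|\bar U|/m .
\]
By (i), $v|\bar U|\le Cv\sqrt{T/m}\le C\sqrt{vT}$. This proves (ii). \qed

\section{Proofs of the Theorems in Section \ref{sec:inference}}

By scaling, we may take $\Lambda=1$ in Assumption \ref{ass:decay}. By equivariance, we may take $\mu=0$.

\subsection{Proof of Theorem \ref{th:hac}}

Expand $X_{ij}$ and $X_{i'l}$ into martingale differences along one ordering of the shocks. Orthogonality gives
\[
|\Cov(X_{ij},X_{i'l})|\le\sum_u\delta_{n,d_n(i,u)}\delta_{n,d_n(i',u)} .
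\]
If $d_n(i,i')>b$, each $u$ is at distance more than $b/2$ from $i$ or from $i'$. Fix $j,l$ and put
\[
Y_i'=\sum_{i'\in\mathcal N_n(i,b)}X_{i'l},\qquad Y_i=X_{ij}Y_i',\qquad Y_i''=|\mathcal N_n(i,b)|X_{ij}.
\]
The covariance bound yields
\[
|\E Y_i|\le\Psi_n(0)^2\le C,\qquad\Big|\frac1n\sum_i\E Y_i-\sigma_{jl}\Big|\le2\Psi_n(0)\Psi_n(b/2).
\]

For $i'\in\mathcal N_n(i,b)$, we have $e^{-h(d_n(i',u))}\le e^{h(b)}e^{-h(d_n(i,u))}$. Also $N_n(b)\le Ke^{h(b)}$. By H\"older's inequality, the fields $Y-\E Y$, $Y'$, and $Y''$ satisfy Assumption \ref{ass:decay} with exponent $q/2>2$ and constant $Ce^{2h(b)}$.

Apply Lemma \ref{lem:linear} to each of them. The three exceptional sets have total cost at most $T$, so one admissible set $S$ contains them all. For each field and every $\phi\in\Phi_T$, the average $\mathsf R(\one_S,\phi)$ is then at most $Ce^{2h(b)}\sqrt{t/n}$ in absolute value. The same weighted average of the numbers $\E Y_i$ is within $Cv(V_n)/n$ of their plain average.

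The field that defines $\hat\sigma_{jl}$ is
\[
Y_i-\hat\mu_jY_i'-\hat\mu_lY_i''+\hat\mu_j\hat\mu_l|\mathcal N_n(i,b)|,
\]
and $|\hat\mu|_\infty\le C\sqrt{t/n}\le C$ by \eqref{eq:linear}. Since $\mathsf R_y$ is linear in $y$, the bound follows from \eqref{eq:sandwich}. We have used Lemma \ref{lem:linear} at most $3p^2+p$ times, each with failure probability at most $4e^{-3t}$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

The claim about $\hat\sigma_{jj}$ follows from Theorem \ref{th:hac}, because $v(V_n)/n\le T/\ell_n\to0$. By \eqref{eq:rem} and \eqref{eq:linear}, with probability tending to one, every $\hat\mu_j$ is within $o(\sqrt{\log p/n})$ of the corresponding $\bar U$. Fix $j$ and write $\sigma=\sigma_{jj}^{1/2}$. It suffices to show, uniformly in $j$, that
\begin{equation}\label{eq:goal}
\PP\Big(|\bar U|>(1+\zeta/2)\sigma\sqrt{2\log p/n}\Big)=o(1/p).
\end{equation}

Fix a small $s_0>0$. Let $U^0_{ik}$ be the centered version of $\Delta_{ik}\one\{|\Delta_{ik}|\le L\}$ for $k\le k_1$, and zero for $k>k_1$. We have $\tau\to\infty$, so eventually $\tau/g_k\ge L$ for all $k\le k_1$. By Lemma \ref{lem:local}(i), we can choose first $k_1$ and then $L$, independently of $n$ and $j$, so that $s(\Delta-U^0)\le s_0$ and $s(U-U^0)\le s_0$ for large $n$.

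Put $F=\sum_iU_i^0$. Lemma \ref{lem:local}(ii) gives $\Var(F)\le n(\sigma+s_0)^2$. It also gives, with probability at least $1-2p^{-2}$,
\[
|n\bar U-F|\le(5s_0+o(1))\sqrt{2n\log p}.
\]

Let $F_i$ and $F_i'$ be the sums of $U^0_{i'}$ over $B(i,2k_1)$ and $B(i,4k_1)$. They are bounded by constants. The variable $U_i^0$ is independent of $F-F_i$, and $(U_i^0,F_i)$ is independent of $F-F_i'$. For $|\lambda|\le1$, therefore,
\begin{align*}
\E[U_i^0e^{\lambda F}]&=\E\big[U_i^0(e^{\lambda F_i}-1)e^{\lambda(F-F_i)}\big]\\
&=\lambda\E[U_i^0F_i]\,\E e^{\lambda(F-F_i')}+O(\lambda^2)\E e^{\lambda F}
=\big\{\lambda\E[U_i^0F_i]+O(\lambda^2)\big\}\E e^{\lambda F}.
\end{align*}
Summing over $i$ and integrating in $\lambda$ gives $\log\E e^{\lambda F}\le\lambda^2\Var(F)/2+O(n|\lambda|^3)$.

Take $\lambda=\pm(1+\zeta/4)\sqrt{2\log p/n}/(\sigma+s_0)$, which tends to zero. Markov's inequality gives
\[
\PP\Big(|F|>(1+\zeta/4)(\sigma+s_0)\sqrt{2n\log p}\Big)\le2p^{-(1+\zeta/4)^2+o(1)}.
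\]
Since $\sigma$ is bounded below, a sufficiently small $s_0$ yields \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:ga}}

Write $x\preceq y$ if $x\le y(\log n)^C$ for large $n$. With the stated $h$, we have $\rho^s\le e^2e^{-h(s)}$ for large $n$, and $N_n(s)\le C_V(bh(s))^d$. Hence Assumptions \ref{ass:decay} and \ref{ass:growth} hold with $\eta=1/2$ and $K\preceq1$. The bound $|B(z,k)|\le C_V(bk)^d$ gives
\[
\ell_n\ge cn^{1/d}/b\ge4T,\qquad v(V_n)\preceq t^d,\qquad\bar N\preceq1 .
\]
By hypothesis, $t^7/n$ and $t^{d+2}/n$ are $O(n^{-c})$. We will use Nazarov's inequality \citep[Lemma A.1]{CCK2017}: $|D_0^{-1}Z|_\infty$ falls in any interval of length $y$ with probability at most $Cy\sqrt t$.

\paragraph{Step 1. Reduction to a Local Sum.}
Apply Appendix \ref{app:main} to each coordinate with exponent $4$, so that $\tau=(n/T)^{1/4}$. We now regard $\Delta_{ik}$ and $U_{ik}$ as vectors in $\mathbb R^p$. Put
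\[
\xi_i=n^{-1/2}D_0^{-1}(U_{i1}+U_{i2}),\qquad F=\sum_i\xi_i .
\]
The vector $\xi_i$ depends only on shocks in $\mathcal N_n(i,b)$. Also $|\xi_i|_\infty\le C\tau/\sqrt n$ and $\|\xi_{ij}\|_4\preceq n^{-1/2}$.

For $k\ge3$, the proof of Lemma \ref{lem:local}(i) bounds the $L^4$ norm of each coordinate of $\Delta_{ik}$ by $CJ_k^{1/2}\rho^{(k-2)b}$. In each coordinate, the arrays $(\Delta_{ik})_{k\ge3}$ and $(U_{ik})_{k\ge3}$ thus have $s(\cdot)\le n^{-2}$ for large $n$. By \eqref{eq:bernstein} and \eqref{eq:linear}, with probability tending to one,
\begin{equation}\label{eq:reduce}
|\sqrt nD_0^{-1}\hat\mu-F|_\infty\preceq\sqrt{t^{d+1}/n}+t^{3/4}n^{-1/4}=O(n^{-c}t^{-1/2}).
\end{equation}

By the fourth-moment bound, each coordinate of $\Delta_{ik}-U_{ik}$, $k\le2$, has $L^{4/3}$ norm $\preceq\tau^{-2}$. H\"older's inequality and local dependence show that truncating the first two levels changes each covariance entry by $\preceq\tau^{-2}$. The higher levels are negligible by the variance bound of Lemma \ref{lem:local}(ii). With $\Omega=D_0^{-1}\Sigma_nD_0^{-1}$, we obtain
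\[
|\Var(F)-\Omega|_\infty\preceq\sqrt{t/n}.
\]

\paragraph{Step 2. Gaussian Approximation.}
We use the smoothing method of \citet[Lemmas A.2--A.6]{CCK2013}. Take $\varphi\ge1$ and $\beta=\varphi\log(2p)$. Let $f_0$ be a smooth function that decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. For a threshold $x$, put
\[
f(y)=f_0\Big(\varphi\Big\{\beta^{-1}\log\sum_j(e^{\beta y_j}+e^{-\beta y_j})-x\Big\}\Big).
\]
Then $\one\{|y|_\infty\le x-1/\varphi\}\le f(y)\le\one\{|y|_\infty\le x+1/\varphi\}$ and $\sum_{j,k}|\partial_{jk}f|\le C\varphi\beta$. Moreover, $|\partial_{jkl}f|\le G_{jkl}$ for functions that satisfy
\[
\sum_{j,k,l}G_{jkl}\le C\varphi\beta^2,\qquad G_{jkl}(y+y')\le CG_{jkl}(y)\quad\text{if }\beta|y'|_\infty\le1 .
\]

Choose $\varphi=n^{c_1}\sqrt t$ with $c_1>0$ small. For $r=1,2,3$, let $F_{i,r}$ be the sum of $\xi_{i'}$ over $\mathcal N_n(i,2rb)$. Then $\beta|F_{i,r}|_\infty\preceq n^{c_1}(t^5/n)^{1/4}$, so $\beta|F_{i,r}|_\infty\to0$. The vector $F-F_{i,r}$ is independent of $(\xi_i,F_{i,1},\dots,F_{i,r-1})$.

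Take $Z$ independent of the data, and put $F(u)=\sqrt uF+\sqrt{1-u}\,D_0^{-1}Z$. Gaussian integration by parts gives
\[
\frac d{du}\E f(F(u))=\frac1{2\sqrt u}\sum_i\E[\xi_i^\top\nabla f(F(u))]-\frac12\langle\Omega,\E\nabla^2f(F(u))\rangle .
\]
Expand the gradient around $F(u)-\sqrt uF_{i,1}$, where the constant term has mean zero. In the linear term, move the argument of the Hessian to $F(u)-\sqrt uF_{i,2}$, factor the expectation, and move the argument to $F(u)$. This gives
\[
\E[\xi_i^\top\nabla f(F(u))]=\sqrt u\,\big\langle\E[\xi_iF_{i,1}^\top],\E\nabla^2f(F(u))\big\rangle+e_i(u).
\]
Every third derivative in the remainder is at most $CG_{jkl}(F(u)-\sqrt uF_{i,3})$. This bound is independent of $(\xi_i,F_{i,1},F_{i,2})$. Hence $|e_i(u)|\preceq u\varphi\beta^2n^{-3/2}$. Since $\sum_i\E[\xi_iF_{i,1}^\top]=\Var(F)$, integration over $u$ gives
\[
|\E f(F)-\E f(D_0^{-1}Z)|\preceq n^{2c_1}\sqrt{t^5/n}+n^{3c_1}\sqrt{t^7/n}=O(n^{-c}),
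\]
uniformly in $x$. Nazarov's inequality removes the smoothing and the error \eqref{eq:reduce}. This proves the first claim.

\paragraph{Step 3. Estimated Critical Values.}
We have $h(b)=2$, and $\Psi_n(b/2)$ decays faster than any power of $n$. Since $\Sigma_n$ is positive semidefinite, Theorem \ref{th:hac} gives, with probability tending to one,
\[
|\widetilde\Sigma_n-\Sigma_n|_\infty\le2|\widehat\Sigma_n-\Sigma_n|_\infty\preceq\sqrt{t/n}+t^d/n=O(n^{-c}t^{-2}).
\]
The same bound holds for the correlation matrices. By the first claim, the statistic is $O_p(\sqrt t)$. Replacing $D_0$ by $\widetilde D_0$ thus changes it by $o_p(t^{-1/2})$, which is negligible by Nazarov's inequality.

Finally, if two correlation matrices differ entrywise by at most $y$, the distribution functions of the corresponding Gaussian maximum norms differ by at most $Cy^{1/3}\{1\vee\log(2p/y)\}^{2/3}$ \citep[Lemma 3.1]{CCK2013}. The conditional distribution function of $|\widetilde D_0^{-1}Z^*|_\infty$ is therefore uniformly within $o_p(1)$ of the continuous distribution function of $|D_0^{-1}Z|_\infty$. With probability tending to one, $\widetilde\chi_{1-\alpha}$ lies between the $(1-\alpha-o(1))$- and $(1-\alpha+o(1))$-quantiles of the latter. The coverage statement follows. \qed

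\end{document}
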